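# ON EXTENDING CONE-CONCAVE FUNCTIONS BY WAY OF THEIR SCALARIZATIONS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION, NOTATION

In his study of saddle points [8], Moore allowed the constraint function $g$ of a program to be concave relative to an arbitrary convex cone $Y$. He was also careful not to assume that $g$ is defined outside the convex set $X$ on which it is needed. As he showed with $\sqrt x$, a concave function may have no concave extension to the whole space, so a theorem about everywhere-defined functions cannot be used until extendibility has been checked.

For a continuous real-valued function the check is known: the envelope of its tangent planes must be finite (see [3], [10]). On a bounded set this amounts to a Lipschitz condition [12]. On a strip, even a Lipschitz condition on every bounded subset is insufficient, as Veselý and Zajíček showed ([11], Example 3.1). The same authors extended vector-valued delta-convex mappings, but their extensions need not remain concave relative to a given cone. De Bernardi and Veselý [2] found that boundary rays and asymptotes of the domain obstruct the extension of quasi-convex functions.

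Now $g$ enters Moore's Lagrangian $v\cdot f+w\cdot g$ only through the real-valued functions $w\cdot g$, with $w$ in the conjugate cone $Y^*$. If $Y$ is closed, these functions decide whether $g$ is $Y$-concave. Do they also decide whether it is extendible? That is, *if every $w\cdot g$ has a concave extension to the whole space, must $g$ have a $Y$-concave one?* We know of no earlier treatment of this question. For closed, pointed cones with interior points, we answer it in two ways.

1.) We determine, for each number $m$ of variables, the cones for which the answer is affirmative on every domain. These are all cones if $m=1$, the polyhedral cones if $m=2$, and the simplicial cones if $m\ge3$ (Theorem 1).

2.) We determine, for each non-polyhedral cone, the domains on which the answer is affirmative. Among closed convex sets with interior points, these are the ones having neither boundary rays nor asymptotes (Theorems 2 and 4).

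For example, finitely many extendible concave functions on a plane convex set can always be extended so that all linear identities among them persist. On a half-space of $E_3$, however, there are four extendible concave functions with $g_1+g_2=g_3+g_4$ for which this cannot be done.[^1]

Let $E_m$ denote $m$-dimensional Euclidean space, and write $\lambda_+=\max\{\lambda,0\}$. A **BODY** is a closed convex set with non-empty interior; it may be unbounded. Throughout, $Y\subseteq E_p$ is a closed, pointed convex cone with non-empty interior.[^2] We fix $e\in\operatorname{int}(Y)$ and put

$$Y^*=\{w\mid w\cdot a\ge0\text{ for all }a\in Y\},\qquad W=\{w\in Y^*\mid w\cdot e=1\}.$$

The set $W$ is compact and convex, and it spans $E_p$. We write $a\preceq b$ if $b-a\in Y$, that is, if $w\cdot a\le w\cdot b$ for all $w\in W$. The cone $Y$ is **POLYHEDRAL** if $W$ is a polytope, and **SIMPLICIAL** if $W$ is a polytope with exactly $p$ vertices.

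**DEFINITION 1** (Hurwicz [5]): A function $g:X\to E_p$ on a convex set is **$Y$-CONCAVE** if

$$\lambda g(x)+(1-\lambda)g(x')\preceq g(\lambda x+(1-\lambda)x')\quad\text{for }x,x'\in X,\ \lambda\in[0,1].$$

It is **$Y$-CONVEX** if $-g$ is $Y$-concave.

**DEFINITION 2:** A $Y$-concave function $g$ on $X\subseteq E_m$ is **EXTENDIBLE** if it is the restriction of a $Y$-concave function $G:E_m\to E_p$. It is **SCALARLY EXTENDIBLE** if, for each $w\in Y^*$, the function $w\cdot g$ is the restriction of a real-valued concave function on $E_m$. We say that **THE SCALAR TEST IS VALID** for $\langle X,Y\rangle$ if every scalarly extendible $Y$-concave function on $X$ is extendible.

**DEFINITION 3:** A vector $v\ne0$ is an **ASYMPTOTIC DIRECTION** of a body $X$ if $X+v\subseteq X$ and there is an $n\neq0$ with $n\cdot v=0$ and $\sup_{x\in X}n\cdot x<\infty$.

Such a $v$ is the direction of a boundary ray or an asymptote. The bodies having none are the "continuous" bodies of Gale and Klee [4].

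Since we may replace $g$ by $-g$, **all lemmas and proofs will be written for $Y$-convex functions**, with Definition 2 read accordingly.

## II. THE PRINCIPAL THEOREMS

**THEOREM 1:** The scalar test is valid for $\langle X,Y\rangle$ for every body $X\subseteq E_m$ if, and only if, one of the following holds:

1.) $m=1$;

2.) $m=2$ and $Y$ is polyhedral;

3.) $m\ge3$ and $Y$ is simplicial.

In every other case it fails when $X$ is a half-space.

We prove the affirmative results in this section, and complete the proof of Theorem 1 in Section III. Our first lemma supplies the tangents with which we shall work.

**LEMMA 1:** Let $g$ be $Y$-convex and scalarly extendible on a body $X$. Then $g$ is Lipschitz on bounded subsets of $X$. Moreover, for each $z\in X$ there is an affine map $T_z:E_m\to E_p$ such that:

i.) $T_z(z)=g(z)$, and $T_z\preceq g$ on $X$;

ii.) $w\cdot T_z\le F$ on $E_m$ whenever $w\in Y^*$ and $F$ is a convex extension of $w\cdot g$.

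**PROOF:** Finite convex functions on $E_m$ are Lipschitz on bounded sets, and $Y^*$ spans $E_p$. This gives the first assertion. At an interior point where $g$ is differentiable, its tangent map satisfies (i) and (ii). Such points are dense in $X$, and the derivatives at them are locally bounded. For an arbitrary $z$ we may therefore take a limit of tangent maps. Q.E.D.

**THEOREM 2:**

If:

1.) $X\subseteq E_m$ is a body with no asymptotic direction,

2.) $g$ is $Y$-concave on $X$, and Lipschitz on bounded subsets of $X$;

then $g$ is extendible. In particular, the scalar test is valid for $\langle X,Y\rangle$.

We begin with the bounded case, using the radial projection employed in [11], Theorem 2.3.

**LEMMA 2:** A Lipschitz $Y$-convex function $g$ on a bounded body $X$ is extendible.

**PROOF OF LEMMA 2:** Assume $0\in\operatorname{int}(X)$, and let $\mu(x)=\min\{t\ge1\mid x\in tX\}$, a convex function. For $t\ge\mu(x)$, define

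$$P(x,t)=t\,g(x/t)+C(t-1)e.$$

This is $Y$-convex in $(x,t)$. The first term is Lipschitz in $t$, with a constant independent of $x$. Hence, for large $C$, $P$ is $\preceq$-increasing in $t$. It follows that $P(x,\mu(x))$ is a $Y$-convex extension of $g$. Q.E.D.

**PROOF OF THEOREM 2:** Assume $0\in\operatorname{int}(X)$. Let $B$ be the closed unit ball, and let $X_k$ be the closed convex hull of $X\cup kB$, so that $X_0=X$.

i.) *The set $X_k\setminus X$ is bounded.* Otherwise there are points $x_\nu=(1-\lambda_\nu)z_\nu+\lambda_\nu c_\nu\notin X$ with $z_\nu\in X$, $c_\nu\in kB$, $\lambda_\nu\in[0,1]$ and $\|x_\nu\|\to\infty$. Separating $x_\nu$ from $X$ by a unit vector $n_\nu$, we obtain

$$0\le\sup_{x\in X}n_\nu\cdot x<n_\nu\cdot x_\nu\le n_\nu\cdot c_\nu\le k.$$

Along a subsequence, $n_\nu\to n$ and $x_\nu/\|x_\nu\|\to v$. Then $n\cdot v=0$ and $\sup_X n\cdot x\le k$. Also $X+v\subseteq X$, since each $x_\nu$ lies within distance $k$ of $X$. This contradicts hypothesis 1.

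ii.) Suppose $g$ has been extended to a $Y$-convex $g_k$ on $X_k$ which is Lipschitz on bounded sets. Choose $R>1$ with $X_{k+1}\setminus X_k\subseteq(R-1)B$. By Lemma 2, the restriction of $g_k$ to $X_k\cap RB$ has a $Y$-convex extension $G$ to $E_m$.

Let $g_{k+1}$ equal $g_k$ on $X_k$ and $G$ on $X_{k+1}\cap RB$. Near each point of $X_{k+1}$, this function coincides with $g_k$ or with $G$. It is therefore $Y$-convex and Lipschitz on bounded sets. Since the $X_k$ exhaust $E_m$, induction gives the extension. The last assertion of the theorem follows from Lemma 1. Q.E.D.

When $X$ has an asymptotic direction, step (i) is unavailable. In the plane, for polyhedral cones, it can be replaced by a direct construction.

**THEOREM 3:**

If:

1.) $X\subseteq E_2$ is a body,

2.) $Y$ is polyhedral;

then the scalar test is valid for $\langle X,Y\rangle$.

For the rest of this section, $g$ is $Y$-convex and scalarly extendible on $X$. We let $w_1,\dots,w_N$ be the vertices of $W$, and $F_j$ a convex extension of $w_j\cdot g$. Points of the plane are written $(s,y)$. If $A$ is an affine map on the plane, $A'$ denotes its coefficient of $y$.

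**LEMMA 3:** If $X$ contains a line, then $g$ is extendible.

**PROOF OF LEMMA 3:** Unless it is the whole plane, $X$ is a half-plane or a strip. Since convexity is a local property, it suffices to extend $g$ across each boundary line separately. Let that line be $y=0$, with $X$ below it, and put $a(s)=g(s,0)$.

After translating $s$ and subtracting an affine map, we may assume that $a$ is differentiable at $0$, with $a(0)=\dot a(0)=0$. The second derivative of $a$ is a $Y$-valued measure $\mu$, and

$$a(s)=\int(s\operatorname{sgn}\tau-|\tau|)_+\,d\mu(\tau).$$

At a point $s$ where $a$ is differentiable, let $I_s$ be the open interval between $0$ and $s$, and define

$$b(s)=T'_{(s,0)},\qquad B(s)=s\dot a(s)-a(s)=\int_{I_s}|\tau|\,d\mu(\tau).$$

Evaluating $T_{(s,0)}$ at $(0,R)$, we obtain from Lemma 1:

$$R\,w_j\cdot b(s)\le w_j\cdot B(s)+F_j(0,R)\quad\text{for all }R>0.\tag1$$

On each half-line, $w_j\cdot B$ increases with $|s|$. If it is bounded there, then (1) shows that $w_j\cdot b$ is bounded above. If it is unbounded, then (1) shows that $\limsup\, w_j\cdot b/w_j\cdot B\le0$ as $|s|\to\infty$.

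There are only finitely many $j$. Hence there are a constant $C$ and a non-increasing function $\varepsilon:[0,\infty)\to[0,1]$, tending to zero, such that

$$b(s)\preceq\varepsilon(|s|)B(s)+Ce.\tag2$$

For $y\ge0$, define

$$G(s,y)=\int\big(s\operatorname{sgn}\tau-|\tau|+\varepsilon(|\tau|)\,|\tau|\,y\big)_+\,d\mu(\tau)+Cye.$$

The integrand vanishes for large $|\tau|$, uniformly on bounded sets. So $G$ is finite, continuous and $Y$-convex, and $G(s,0)=a(s)$. Restricting the integral to $I_s$, dropping the positive part, and using (2), we find

$$G(\sigma,y)\succeq\sigma\dot a(s)-B(s)+y\,b(s)=T_{(s,0)}(\sigma,y)\quad\text{for all }\sigma\text{ and all }y\ge0.$$

Thus $T_{(s,0)}$ supports both $g$ and $G$ at $(s,0)$. The combined function is therefore $Y$-convex along each segment crossing the boundary line at such a point. These points are dense in the line, so by continuity the same holds along every segment. Q.E.D.

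Suppose now that $X$ is unbounded and contains no line. Its recession cone is then pointed, so we can choose affine coordinates in which

$$X\subseteq\{(s,y)\mid s\ge1,\ |y|\le Ks\}\tag3$$

for some $K>0$. We call the line $s=0$ the *axis*. For $c=(0,t)$ and $z=(s,y)\in X$, let $\operatorname{sl}(c,z)=(y-t)/s$. We say that an affine map $A$ *touches* $g$ at $z$ if $A\preceq g$ on $X$ and $A(z)=g(z)$. We shall repeatedly use this observation:

(∗) *If $A,\tilde A$ touch $g$ at $z,\tilde z$, agree at a point $c$ of the axis, and $\operatorname{sl}(c,z)<\operatorname{sl}(c,\tilde z)$, then $A'\preceq\tilde A'$.*

Indeed, $\tilde A-A=s\lambda_1+(y-t)\lambda_2$ for some vectors $\lambda_1,\lambda_2$. Evaluating at $z$ and $\tilde z$ gives $\lambda_1+\operatorname{sl}(c,z)\lambda_2\preceq0\preceq\lambda_1+\operatorname{sl}(c,\tilde z)\lambda_2$, whence $\lambda_2\succeq0$.

**LEMMA 4:** Under (3), there are points $c_k=(0,t_k)$, points $z_k\in X$, and affine maps $A_k$, indexed by all the integers, such that:

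i.) $t_k$ is strictly increasing, and $t_k\to\pm\infty$ and $s(z_k)\to\infty$ as $k\to\pm\infty$;

ii.) $A_k$ touches $g$ at $z_k$;

iii.) $A_{k-1}$ and $A_k$ have a common value $M_k$ at $c_k$, and $T_z(c_k)\preceq M_k$ for all $z\in X$;

iv.) $\operatorname{sl}(c_k,z_{k-1})<\operatorname{sl}(c_k,z_k)$.

**PROOF OF LEMMA 4:** Let $z_0$ minimize $s$ on $X$, with minimum $s_0$, and put

$$A_0=T_{z_0}+D(s_0-s)e.$$

We shall construct $c_k,z_k,A_k$ for $k\ge1$, with $t_1>0$, for every sufficiently large $D>0$. Reflecting $y$ then yields $c_{1-k},z_{-k},A_{-k}$, with $t_0<0$, for the same large $D$.

Let $y=u(s)$ be the upper boundary of $X$, and $\dot u$ its right derivative. For $\sigma>s_0$, put

$$z(\sigma)=(\sigma,u(\sigma)),\qquad p(\sigma)=u(\sigma)-\sigma\dot u(\sigma),\qquad n_\sigma(s,y)=y-p(\sigma)-\dot u(\sigma)s.$$

Then $n_\sigma\le0$ on $X$, with equality at $z(\sigma)$. The intercept $p(\sigma)$ is non-decreasing; call its limit $P\le\infty$.

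We shall take $z_k=z(\sigma_k)$, where $s_0<\sigma_1<\sigma_2<\cdots\to\infty$, and $t_k>p_k=p(\sigma_k)$. Any such choice satisfies (iv), because $s(z_{k-1})<s(z_k)$ and

$$\operatorname{sl}(c_k,x)=\dot u(\sigma_k)+\frac{n_{\sigma_k}(x)-(t_k-p_k)}{s(x)}.$$

Given $A_{k-1}$, we put $M_k=A_{k-1}(c_k)$ and

$$A_k=T_{z_k}+\frac{n_{\sigma_k}}{t_k-p_k}\,\big(M_k-T_{z_k}(c_k)\big).$$

Thus $A_k(c_k)=M_k$, and

$$A_k'=T_{z_k}'+\frac{M_k-T_{z_k}(c_k)}{t_k-p_k}=\frac{M_k-T_{z_k}(0,p_k)}{t_k-p_k}.\tag4$$

Let $\psi_j(t)=\sup_{z\in X}w_j\cdot T_z(0,t)$. This is convex, and it is finite by Lemma 1. Properties (ii) and (iii) will follow if we maintain

$$w_j\cdot M_k\ge\psi_j(t_k)+1\quad\text{for all }j.\tag5$$

**CASE 1:** $P=\infty$.

Fix the $\sigma_k$ so that $p_1>0$ and $p_{k+1}\ge p_k+1$. We arrange inductively that $w_j\cdot A_{k-1}(0,t)\ge\psi_j(t)+1$ on $[p_k,p_k+1]$ for all $j$. For $k=1$ this holds if $D$ is large.

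Granted this for $k$, every choice of $t_k\in(p_k,p_k+1)$ gives (5). By (4), it also gives

$$w_j\cdot A_k'\ge w_j\cdot T'_{z_k}+\frac1{t_k-p_k}.$$

Take $t_k$ so near $p_k$ that, for every $j$, the right side exceeds a Lipschitz constant of $\psi_j$ on $[p_k,p_{k+1}+1]$. The inductive hypothesis then holds for $k+1$.

**CASE 2:** $P<\infty$.

Let $b_j=\sup_{z\in X}w_j\cdot T_z'$. We first show that

$$b_j=\infty\quad\text{implies}\quad w_j\cdot T_{z(\sigma)}(0,p(\sigma))\to-\infty\ \text{ as }\sigma\to\infty.\tag6$$

By (3), $\dot u$ has a finite limit. After a shear fixing the axis, we may suppose this limit is $0$. Then $y\le P$ on $X$, and $z(\sigma)/\sigma\to(1,0)$.

Suppose that the values in (6) stay bounded below along a sequence $\sigma_\nu\to\infty$. The affine functions $\ell_\nu=w_j\cdot T_{z(\sigma_\nu)}$ lie below $F_j$, and they are bounded below at points tending to $(0,P)$. Their coefficients are therefore bounded, and we may assume $\ell_\nu\to\ell\le F_j$.

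The convex function $F=F_j-\ell$ is non-negative, and $F(z(\sigma_\nu))=(\ell_\nu-\ell)(z(\sigma_\nu))=o(\sigma_\nu)$. For any point $x$ and any $t>0$, the point $x+(t,0)$ is the limit of $(1-t/\sigma_\nu)x+(t/\sigma_\nu)z(\sigma_\nu)$. Hence $F$ is non-increasing in $s$. For $z=(s,y)\in X$, the function $w_j\cdot T_z-\ell$ supports $F$ at $z$, and so

$$(w_j\cdot T_z'-\ell')(P+1-y)\le F(s,P+1)-F(z)\le F(0,P+1).$$

Since $P+1-y\ge1$, we conclude that $b_j<\infty$. This proves (6).

Now fix $t_1>\max\{P,0\}$, put $t_k=t_1+k-1$, and fix any $\sigma_1>s_0$. If $D$ is large, then (5) holds for $k=1$. To pass from $k$ to $k+1$ in (5), it suffices that

$$w_j\cdot A_k'\ge\psi_j(t_{k+1})-\psi_j(t_k)\quad\text{for all }j.\tag7$$

By (4), a large $D$ secures (7) for $k=1$, and also secures $w_j\cdot A_1'\ge b_j$ whenever $b_j<\infty$.

Let $k\ge2$. For those $j$ with $b_j=\infty$, (4) and (6) give (7) once $\sigma_k>\sigma_{k-1}+1$ is chosen large enough. For the other $j$, (∗) gives $w_j\cdot A_k'\ge w_j\cdot A_1'\ge b_j$, while the right side of (7) is at most $b_j$. Q.E.D.

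**PROOF OF THEOREM 3:** By Lemmas 1, 2 and 3, we may assume that $X$ is unbounded and satisfies (3).

Let $M$ be the function on the axis which agrees with $A_k$ on $[c_k,c_{k+1}]$. By (∗), the slopes $A_k'$ increase with $k$, so $M$ is $Y$-convex. Let $\mathcal A$ be the family of affine maps which are $\preceq g$ on $X$ and $\preceq M$ on the axis. It contains every $A_k$ and, by Lemma 4 (iii), every $T_z$.

We claim that for each $x$ in the half-plane $s\ge0$, the set $\{A(x)\mid A\in\mathcal A\}$ has a $\preceq$-greatest element $G(x)$. For $x\in X$, this element is $g(x)$. For $x\notin X$, it is enough to find a segment $[c,z]$ containing $x$, with $c$ on the axis and $z\in X$, together with an $A\in\mathcal A$ such that $A(c)=M(c)$ and $A(z)=g(z)$.

i.) Let $v\neq0$ be a recession direction of $X$. For $c$ on the axis and $\hat z\in X$, the segment $[c,\hat z]$ followed by the ray from $\hat z$ in direction $v$ is the graph of a continuous function on $s\ge0$.

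We move the pair $(c,\hat z)$ continuously as follows. For each $k$ in turn, hold $c=c_k$ while $\hat z$ runs along the chord $[z_{k-1},z_k]$. Then hold $\hat z=z_k$ while $c$ runs along $[c_k,c_{k+1}]$. By (3) and Lemma 4 (i), the height of the graph at the abscissa of $x$ tends to $\pm\infty$ as $k\to\pm\infty$. So one of the graphs passes through $x$. As $x\notin X$, we have $x\in[c,\hat z]$.

ii.) If $\hat z=z_k$ and $c\in[c_k,c_{k+1}]$ for some $k$, we take $A=A_k$.

Otherwise $c=c_k$, and $\operatorname{sl}(c_k,\hat z)$ lies strictly between the two slopes in Lemma 4 (iv). The ray from $c_k$ through $\hat z$ then meets $\operatorname{int}(X)$. Let $z$ be its first point in $X$, so that $x\in[c_k,z]$. Let $n$ be a non-zero affine function with $n\le0$ on $X$ and $n(z)=0$. Since $n<0$ on $\operatorname{int}(X)$, we have $n(c_k)>0$. The map

$$A=T_z+\frac{n}{n(c_k)}\big(M_k-T_z(c_k)\big)$$

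touches $g$ at $z$ and equals $M_k$ at $c_k$. By (∗), $A_{k-1}'\preceq A'\preceq A_k'$. Hence $A\preceq M$ on the axis, and the claim is proved.

iii.) Being the pointwise greatest of a family of affine maps, $G$ is $Y$-convex on $s\ge0$. It is therefore locally Lipschitz on $s>0$. By (3), the body

$$X'=\Big\{(s,y)\ \Big|\ s\ge\tfrac12+\tfrac1{2K}\big(|y|-\log(1+|y|)\big)\Big\}$$

contains $X$. Its boundary has no ray and no asymptote, so Theorem 2 extends $G$ from $X'$ to the plane. Q.E.D.

## III. COUNTEREXAMPLES AND THE GEOMETRY OF THE CONE

The scalar test can fail for two different reasons. If $W$ has infinitely many extreme points, the scalar extensions may be impossible to bound simultaneously. If $W$ has finitely many, they can be bounded, but a linear relation among the vertices may be impossible to preserve. We take these up in turn.

**THEOREM 4:**

If:

1.) $X\subseteq E_m$ is a body,

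2.) $Y$ is not polyhedral;

then the scalar test is valid for $\langle X,Y\rangle$ if, and only if, $X$ has no asymptotic direction.

**PROOF:** In view of Theorem 2, we suppose that $v$ and $n$ are as in Definition 3, and construct a counterexample.[^3]

Put $y(x)=n\cdot x-\sup_{z\in X}n\cdot z$, and let $s$ be a linear function with $s(v)=1$. Then $y\le0$ on $X$, and $X$ has interior points at which $y$ is as near $0$, and $s$ as large, as we please. Choose $x^*$ with $s(x^*)=0$ and $y(x^*)=1$.

The exposed points of $W$ are dense in its extreme points ([9], Theorem 18.6), so there are infinitely many. Choose a convergent sequence $w_1,w_2,\dots$ of distinct exposed points, none equal to the limit. Take $q_k\in Y$ with $w_k\cdot q_k=0$ and $w\cdot q_k>0$ for all other $w\in W$. For sufficiently small $\eta_k>0$, the sets

$$U_k=\{w\in W\mid w\cdot q_k<\eta_k\}$$

are pairwise disjoint. We define $Y$-convex functions

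$$g_k=\frac{L_k}{\eta_k}(s-\sigma_k+1)_+\,q_k+(s-\sigma_k+L_ky)_+\,e$$

and points $x_k\in\operatorname{int}(X)$ recursively, in the following order:

a.) Take $\sigma_k\ge2k+1$, with $\sigma_k>s(x_i)+2$ for all $i<k$.

b.) The function $w_k\cdot(g_1+\dots+g_{k-1})$ is a maximum of finitely many affine functions. Let $R_k\ge0$ be such that all of these are at least $-R_k$ at $x^*$, and put $L_k=k+\sigma_k+R_k$.

c.) Take $x_k$ with $s(x_k)>\sigma_k+1$ and $y(x_k)>-1/L_k$.

On $X$, the function $g_k$ vanishes where $s\le\sigma_k-1$. So $g=\sum g_k$ is a locally finite sum, and is $Y$-convex on $X$.

i.) *The function $g$ is scalarly extendible.* Let $w\in W$. If $w\notin U_k$, then $\lambda=(L_k/\eta_k)\,w\cdot q_k\ge L_k$. On $X$, the function $w\cdot g_k$ agrees with

$$\max\{0,\ \lambda(s-\sigma_k+1),\ \lambda(s-\sigma_k+1)+s-\sigma_k+L_ky\}.$$

This convex function vanishes wherever $s\le k$ and $y\le k$. At most one $k$ has $w\in U_k$, and for that $k$ we extend $w\cdot g_k$ by its defining formula. The sum of these extensions is locally finite on $E_m$, and it extends $w\cdot g$.

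ii.) *The function $g$ is not extendible.* Near $x_k$, the functions $g_i$ with $i>k$ vanish, while $w_k\cdot g_k=s-\sigma_k+L_ky$. Hence $w_k\cdot g$ is supported near $x_k$ by an affine function whose value at $x^*$ is at least $-R_k-\sigma_k+L_k=k$.

Since $x_k$ is an interior point, a $Y$-convex extension $G$ would satisfy $w_k\cdot G(x^*)\ge k$ for every $k$. This is impossible, because $W$ is bounded. Q.E.D.

**THEOREM 5:**

If:

1.) $X=\{(s,y)\in E_2\times E_1\mid y\le0\}$,

2.) $Y$ is polyhedral, but not simplicial;

then the scalar test is not valid for $\langle X,Y\rangle$.

The example rests on a quadratic map which is so degenerate that it cannot be perturbed freely. We prove its existence in the Appendix.

**LEMMA 5:** Under hypothesis 2, the vertices $w_1,\dots,w_N$ of $W$ can be numbered, and a homogeneous quadratic map $a:E_2\to E_p$ found, so that the forms $Q_j=w_j\cdot a$ satisfy:

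i.) each $Q_j$ is positive semi-definite and not identically zero;

ii.) $Q_1(1,0)=0$, while $Q_j(1,0)>0$ for $j\ge2$;

iii.) $w_1=\sum_{j\in J}c_jw_j$ for some real $c_j$, where $J=\{j\ge2\mid Q_j\text{ is singular}\}$.

**PROOF OF THEOREM 5:** For $s,\sigma\in E_2$, put

$$\varphi(s)=\sqrt{1+\|s\|^2},\qquad\tau_\sigma(s)=\frac{1+\sigma\cdot s}{\varphi(\sigma)},\qquad L(\sigma)=\min_jQ_j(\sigma)^{3/4}.$$

Thus $\tau_\sigma$ is the tangent of $\varphi$ at $\sigma$. On $X$, define

$$f(s,y)=\sup_\sigma\,[\tau_\sigma(s)+L(\sigma)y],\qquad g(s,y)=a(s)+f(s,y)\,e.$$

The function $f$ is finite and convex, and $f(s,0)=\varphi(s)$. Hence $g$ is $Y$-convex.

i.) *The function $g$ is scalarly extendible.* Let $Q_j(\cdot,\cdot)$ be the bilinear form of $Q_j$, and define on $E_3$

$$F_j(s,y)=\sup\{2Q_j(\rho,s)-Q_j(\rho)+\tau_\sigma(s)+L(\sigma)y\ \mid\ \rho,\sigma\in E_2,\ L(\sigma)\le L(\rho)\}.$$

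Each term is at most $2\sqrt{Q_j(\rho)Q_j(s)}-Q_j(\rho)+\varphi(s)+Q_j(\rho)^{3/4}|y|$, which is bounded in $\rho$. So $F_j$ is finite and convex.

On $X$ we clearly have $F_j\le Q_j+f$. For the reverse inequality, take $\rho=s$, and note that in the definition of $f$ no $\sigma$ with $L(\sigma)>L(s)$ does better than $\sigma=s$. Thus $F_j$ extends $w_j\cdot g$. Non-negative combinations of the $F_j$ take care of the rest of $Y^*$.

Suppose now that $G$ is a $Y$-convex extension of $g$, and put

$$H_j(s)=w_j\cdot G(s,1)-Q_j(s).$$

ii.) *We have*

$$L(s)\le H_j(s)\le o(\|s\|^2)\quad\text{as }\|s\|\to\infty,\tag8$$

*the first inequality holding for every $s$.* Fix $s$ and $\varepsilon>0$. For $\sigma$ in some neighborhood of $s$, we have $L(\sigma)>L(s)-\varepsilon$. Outside this neighborhood, $\tau_\sigma(s)\le\varphi(s)-\delta$ for some $\delta>0$. Hence $f(s,-t)\le\varphi(s)-(L(s)-\varepsilon)t$ for small $t>0$. Convexity in $y$ now gives $H_j(s)\ge\varphi(s)+L(s)-\varepsilon$, which proves the first inequality.

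For the second, let $0<\varepsilon<1$, and write $(s,1)=(1-\varepsilon)\big(\tfrac{s}{1-\varepsilon},0\big)+\varepsilon\big(0,\tfrac1\varepsilon\big)$. This yields

$$H_j(s)\le\frac{\varepsilon}{1-\varepsilon}Q_j(s)+\varphi(s)+\varepsilon\,w_j\cdot G(0,1/\varepsilon),$$

and $\varepsilon$ is arbitrary.

iii.) *If $Q_j(v)=0$, then*

$$|H_j(s+v)-H_j(s)|\le\|v\|\quad\text{for all }s.\tag9$$

For a finite convex function $F$, one has $F(x+d)-F(x)\le\lim_{t\to\infty}F(td)/t$ ([9], Theorem 8.5). Apply this to $F=w_j\cdot G$ and $d=(\pm v,0)$. Here $F(td)=\varphi(tv)$, and $Q_j(s+v)=Q_j(s)$, so (9) follows.

iv.) Let $u(t)=H_1(0,t)$. By (9) and Lemma 5 (ii),

$$|H_1(s_1,s_2)-u(s_2)|\le|s_1|.\tag{10}$$

For $j\in J$, the form $Q_j$ has a null vector $v_j=(\zeta_j,1)$. Write $\Delta_vH=H(\cdot+v)-H$, and for $h>0$ apply the operator $\prod_{j\in J}\Delta_{hv_j}$ to the identity $H_1=\sum_{j\in J}c_jH_j$.[^4] The factors commute, so by (9) each term on the right becomes at most a constant times $h$ in absolute value. Evaluating at $(0,t)$ and using (10), we obtain

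$$|\Delta_h^ku(t)|\le Ch\quad\text{for all }t\text{ and all }h>0,\tag{11}$$

with $k=|J|$. Note that $|J|\ge2$, since distinct vertices are not proportional.

v.) Suppose that (11) holds with $k+1$ in place of $k$, where $k\ge2$. Since $\Delta_{2h}^k=\Delta_h^k(2+\Delta_h)^k$, we have $|\Delta_h^ku(t)-2^{-k}\Delta_{2h}^ku(t)|\le C'h$. Iterating,

$$|\Delta_h^ku(t)-2^{-kn}\Delta^k_{2^nh}u(t)|\le C'h\sum_{i<n}2^{(1-k)i}\le2C'h.$$

By (8), $2^{-kn}\Delta^k_{2^nh}u(t)\to0$ as $n\to\infty$. So (11) holds for $k$, with a new constant.

We may therefore take $k=2$ in (11). Setting $t=0$ gives $u(2h)\le2u(h)+Ch$, and hence

$$u(2^n)=O(n2^n).\tag{12}$$

On the other hand, each $Q_j$ vanishes on at most one line, so there is a $\xi$ with $L(\xi,1)>0$. By (8) and (10), for $t>0$,

$$u(t)\ge H_1(t\xi,t)-|\xi|t\ge L(\xi,1)\,t^{3/2}-|\xi|t.$$

This contradicts (12). Q.E.D.

**PROOF OF THEOREM 1:** If $Y$ is simplicial, the vertices of $W$ form a basis of $E_p$. We extend each $w_j\cdot g$ and solve for $G$. If $m=1$, no body has an asymptotic direction, and Theorem 2 applies. If $m=2$ and $Y$ is polyhedral, Theorem 3 applies.

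Conversely, for $m\ge2$ a half-space has an asymptotic direction, so Theorem 4 excludes every non-polyhedral cone. For $m\ge3$, Theorem 5 excludes the remaining non-simplicial cones, once we let $g$ be independent of the additional variables. Q.E.D.

We close with the non-negative orthant $E_m^+$, which is the domain of the production functions that motivate the discussion in [8].

**COROLLARY:** The scalar test is valid for $\langle E_2^+,Y\rangle$ if, and only if, $Y$ is polyhedral. For $m\ge4$, it is valid for $\langle E_m^+,Y\rangle$ if, and only if, $Y$ is simplicial.

**PROOF:** Everything follows from Theorems 1 and 4, except the failure for polyhedral, non-simplicial $Y$ when $m\ge4$. For this it suffices to treat $m=4$.

Let $g$ be the function constructed in Theorem 5, and let $\pi(x)=(x_1-x_3,\,x_2-x_3,\,-x_4)$. Then $\pi$ maps $E_4^+$ onto the half-space $X$, and its kernel is spanned by $r=(1,1,1,0)$. The function $g\circ\pi$ is scalarly extendible on $E_4^+$.

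Suppose it had a $Y$-convex extension $G$, and let $w\in Y^*$. Since $w\cdot G$ is constant on the ray through $r$, the function $t\mapsto w\cdot G(x+tr)$ is non-increasing for every $x$. It is also bounded below, because a tangent of $g\circ\pi$ at an interior point of the orthant minorizes $G$ and is constant in the direction $r$.

Hence $\lim_{t\to\infty}G(x+tr)$ exists and is $Y$-convex. It depends only on $\pi(x)$, and so defines an extension of $g$ to $E_3$. This contradicts the proof of Theorem 5. Q.E.D.

For $E_3^+$, our results show that the test is valid for simplicial cones and fails for non-polyhedral ones. We have not decided the remaining cones on this domain. More generally, we have not found the analogue of Theorem 4 for polyhedral, non-simplicial cones when $m\ge3$.

## APPENDIX

We give here the proof of Lemma 5.[^5] Among the faces of $Y^*$ we include $\{0\}$ and $Y^*$ itself.

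1.) Since $Y$ is not simplicial, the vertices of $W$ are linearly dependent. Any dependence equates positive combinations of two disjoint, non-empty sets of vertices. Neither set generates a face of $Y^*$, for such a face would have to contain the vertices of the other set.

Let $S$ be a minimal set of vertices whose cone is not a face. By the preceding remark, $S$ is linearly independent. Let $\Psi$ be the smallest face containing $S$.

We claim that $\Psi\not\subseteq\operatorname{span}S$. Otherwise, for each $w\in S$, the cone generated by $S\setminus\{w\}$ would be a facet of $\Psi$. All coordinates relative to the basis $S$ would then be non-negative on $\Psi$, so that $\Psi$ would be the cone generated by $S$.

Number the vertices so that $w_1\in S$ and $w_2\in\Psi\setminus\operatorname{span}S$, and put $S_0=S\setminus\{w_1\}$. The sum of the members of $S$ is relatively interior to $\Psi$. Therefore

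$$w_1+\sum_{w\in S_0}w=\sum_{j=1}^N\mu_jw_j,\qquad\text{with all }\mu_j\ge0\text{ and }\mu_2>0.\tag{13}$$

2.) Choose $\alpha$ with $w_1\cdot\alpha=0$ and $w_j\cdot\alpha>0$ for $j\ge2$. Choose $\beta$ orthogonal to $S$, with $w_2\cdot\beta\ne0$. Consider the polyhedron

$$\Gamma=\Big\{\gamma\ \Big|\ w_j\cdot\gamma\ge\frac{(w_j\cdot\beta)^2}{w_j\cdot\alpha}\text{ for }j\ge2,\quad w\cdot\gamma=0\text{ for }w\in S_0\Big\}.$$

Since $S_0$ generates a face, there is a vector orthogonal to $S_0$ and positive on every other vertex. A large multiple $\gamma_0$ of this vector belongs to $\Gamma$. By (13), every $\gamma\in\Gamma$ satisfies

$$(1-\mu_1)\,w_1\cdot\gamma\ge\mu_2\,\frac{(w_2\cdot\beta)^2}{w_2\cdot\alpha}>0.$$

Taking $\gamma=\gamma_0$, we see that $\mu_1<1$. Consequently $w_1\cdot\gamma>0$ throughout $\Gamma$.

Furthermore, (13) now places $w_1$ in the span of $w_2,\dots,w_N$, so these vectors span $E_p$. Thus $\Gamma$ contains no line, and it has a vertex $\gamma$.

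3.) For this $\gamma$, define

$$a(s)=s_1^2\,\alpha+2s_1s_2\,\beta+s_2^2\,\gamma.$$

Then $Q_1=(w_1\cdot\gamma)s_2^2$, and the inequalities defining $\Gamma$ say that the other $Q_j$ are positive semi-definite. This proves (i) and (ii).

For $j\ge2$, the form $Q_j$ is singular precisely when the $j$th inequality is binding. This is the case for every member of $S_0$, since $\beta$ and $\gamma$ are orthogonal to $S_0$. At a vertex of $\Gamma$, the normals of the binding constraints span $E_p$. Hence $w_1$ is a linear combination of the $w_j$ with $j\in J$, which is (iii). Q.E.D.

## FOOTNOTES

[^1]: For the first statement, let $V\subseteq E_N$ be the subspace defined by the identities, and apply Theorem 3 and note 2 to the cone $V\cap E_N^+$. For the second, apply Theorem 5 to $\{z\in E_4^+\mid z_1+z_2=z_3+z_4\}$, within its span. In this case one may take $a(s)=\big((s_1+s_2)^2,\ (s_1-s_2)^2,\ 2s_1^2,\ 2s_2^2\big)$.

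[^2]: Any closed convex cone reduces to this case. The component of $g$ along the largest subspace of $Y$ is unrestricted, and the component orthogonal to the span of $Y$ is affine, so neither obstructs extension. Nor is anything lost by restricting attention to bodies. A scalarly extendible function extends continuously to the closure of its domain, and we may then work in the affine hull and compose with a projection.

[^3]: The reduction to the two coordinates $s$ and $y$ follows [2], Theorem 3.1. The use of planes which become steeper as they recede along the boundary, here and in Theorem 5, goes back to the real-valued Example 3.1 of [11].

[^4]: Eliminating the terms of a linear relation by differencing is the classical method for the Darmois–Skitovich equation; see [6]. The lowering of the order in step (v) is Marchaud's device [7].

[^5]: A related fact, not used here, is that every non-simplicial proper cone admits tensors entangled with a cone of positive semi-definite matrices; see [1].
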